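\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\oB}{\overline{\mathcal{B}}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the Ji--Shi saddle point theorem for recursive utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper gives a short proof of the saddle point theorem of Ji and Shi for recursive utility maximization under partial information. The hypotheses are theirs: the generator is concave and Lipschitz, the utility function satisfies the Inada conditions, the dual functional is finite, and the candidate terminal wealth and its utility are square integrable. We first obtain the budget constraint and the saddle point property together from one inequality, proved by convexity and Fatou's lemma. Next, a change of variables produces a dual minimizer in a larger class of controls. It lies in the original class whenever the candidate meets the square integrability condition. Finally, an example shows that otherwise the original class may contain no minimizer.

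\medskip
\textbf{Key words}. recursive utility, partial information, convex duality, saddle point

\section{Introduction}

We consider an investor who observes stock prices but not their appreciation rates. She ranks a terminal wealth $\xi$ by the initial value $Y_0^\xi=Y(0)$ of the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y(t)=u(\xi)+\int_t^T f(s,Y(s),Z(s))ds-\int_t^T Z'(s)d\hW(s),
\end{equation}
where $\hW$ is the innovation process. For concave $f$, this value is an infimum over discount rates and changes of measure \cite{EPQ}, so her problem is a game.

Ji and Shi \cite[Theorem 3.10]{JS} showed that a minimizer of the dual problem gives a saddle point of this game, provided that the wealth it defines is admissible. Their proof has three stages. They minimize over the controls for a fixed Lagrange multiplier, referring to Cuoco and Cvitani\'c \cite{CC} for existence. They differentiate the resulting value function to find the multiplier and the budget constraint. They then combine Peng's stochastic maximum principle, an adjoint equation and the BSDE comparison theorem. Their sequel \cite{JS2} follows the same route for concave wealth equations, under further boundedness and growth conditions.

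Related games have been studied under full information. Gundel \cite{Gu} and F\"ollmer and Gundel \cite{FG} treated convex sets of priors, and Schied \cite{Sc} treated penalized priors; these models have no controlled discount factor. Heyne, Kupper and Tangpi \cite{HKT} found saddle points for utilities defined by maximal subsolutions of BSDEs, under different conditions on the generator.

In this paper, we move the multiplier and the control at the same time. Comparing a dual minimizer with its mixture with any other dual point gives a single inequality (Lemma \ref{key}). The budget constraint and the saddle point property are two special cases of it, and its proof also shows that the multiplier is positive. No value function is differentiated, and no maximum principle, adjoint equation or minimax theorem is used.

We also prove the existence of a dual minimizer, so that nothing rests on the lemmas of \cite{JS}. Here a correction is needed. Lemma 3.7 of \cite{JS} asserts attainment among the controls with square integrable penalty, and this can fail (Example \ref{counter}). We minimize without that restriction, and show that the minimizer satisfies it whenever the admissibility hypothesis of the theorem holds.

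The ingredients are classical. Following best responses along a segment is an old device in minimax theory; see Ekeland and Temam \cite[Chapter VI]{ET}. Cvitani\'c and Karatzas \cite{CK1,CK2} obtained saddle points from convex perturbations of a dual minimizer, and theirs is the closest method to ours. The formula for mixing densities is the one behind the convexity of the set of priors in Chen and Epstein \cite{CE}. Dual existence through convexity in the density is the idea of \cite{CC}. Our contribution is to combine these into a short and complete argument under the hypotheses of \cite{JS}.

Section 2 gives the backward and variational formulations of the problem. Section 3 proves the theorem. Section 4 discusses attainment in two examples.

\section{The recursive utility problem under partial observation}

\subsection{Backward formulation}

The market is that of \cite[Section 3]{JS}. There is a bond with price one, and there are $d$ stocks with positive constant initial prices and
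\[
dS_i(t)=S_i(t)\big(\mu_i(t)dt+dW_i(t)\big),\quad i=1,\dots,d,
\]
where $W$ is a Brownian motion and $\mu$ is bounded and adapted. Let $\mathbb{G}=\{\mathcal{G}_t\}$ be the augmented filtration of $S$, and put
\[
\hat\mu(t)=E[\mu(t)|\mathcal{G}_t],\qquad \hW(t)=W(t)+\int_0^t(\mu(s)-\hat\mu(s))ds.
\]
A prime on a vector denotes transposition. We write $L^2$ for the square integrable $\mathcal{G}_T$-measurable variables, and $M^2$ for the $\mathbb{G}$-progressive processes that are square integrable for $dP\otimes dt$. The state price density
\[
L=\exp\Big(-\int_0^T\hat\mu'(t)d\hW(t)-\frac12\int_0^T|\hat\mu(t)|^2dt\Big)
\]
is positive, belongs to $L^2$ and has mean one.

\begin{assumption}\label{af}
The generator $f(t,y,z)$ is $\mathbb{G}$-progressive for each $(y,z)\in\mathbb{R}\times\mathbb{R}^d$, and concave in $(y,z)$. Moreover $f(\cdot,0,0)\in M^2$ and, for a constant $C$,
\[
|f(t,y_1,z_1)-f(t,y_2,z_2)|\le C(|y_1-y_2|+|z_1-z_2|).
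\]
\end{assumption}

\begin{assumption}\label{au}
The utility function $u\in C^1(0,\infty)$ is strictly concave and strictly increasing, with $u'(0+)=\infty$ and $u'(\infty)=0$.
\end{assumption}

Fix an initial wealth $x>0$. With $u(0):=u(0+)$, set
\[
U=\{\xi\in L^2:\ \xi\ge0,\ u(\xi)\in L^2\},\qquad
\mathcal{A}(x)=\{\xi\in U:\ E[L\xi]=x\}.
\]
The process $\hW$ is a $\mathbb{G}$-Brownian motion, and every square integrable $\mathbb{G}$-martingale is a constant plus a stochastic integral against $\hW$ \cite[Theorems 8.1.3 and 8.3.1]{Ka}. The standard theory of Lipschitz BSDEs \cite{PP,EPQ} therefore applies: for $\xi\in U$, equation (\ref{bsde}) has a unique solution with $E\sup_t|Y(t)|^2<\infty$ and $Z\in M^2$. With the terminal wealth as control variable, the investor's problem is
\begin{equation}\label{primal}
\text{maximize } Y_0^\xi \text{ over } \xi\in\mathcal{A}(x).
\end{equation}

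\subsection{Variational formulation}

For $b=(\beta,\gamma)\in\mathbb{R}\times\mathbb{R}^d$, let
\[
F(t,b)=\sup_{(y,z)}\big[f(t,y,z)-\beta y-\gamma'z\big].
\]
This function is convex in $b$, is at least $f(t,0,0)$, and is infinite outside $B=[-C,C]^{d+1}$. Let $\oB$ be the set of all $\mathbb{G}$-progressive $B$-valued processes. The controls used in \cite{JS} form the subset
\[
\cB=\{b\in\oB:\ F(\cdot,b)\in M^2\}.
\]
For $b\in\oB$, let $\Gamma^b>0$ be the solution of
\begin{equation}\label{gamma}
d\Gamma_t^b=\Gamma_t^b\big(\beta_tdt+\gamma_t'd\hW(t)\big),\qquad\Gamma_0^b=1.
\end{equation}
Since $B$ is bounded, $E\sup_t(\Gamma_t^b)^2$ is bounded uniformly in $b$. For $\xi\in U$, define
\[
c(b)=E\int_0^T\Gamma_t^bF(t,b_t)dt,\qquad J(\xi,b)=c(b)+E[\Gamma_T^bu(\xi)].
\]
Both take values in $(-\infty,\infty]$ and are finite for $b\in\cB$.

The next lemma is the representation of El Karoui, Peng and Quenez \cite[Proposition 3.4]{EPQ}. We include the proof because we also need its equality case.

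\begin{lemma}\label{rep}
Under Assumption \ref{af}, let $\xi\in U$. Then $J(\xi,b)\ge Y_0^\xi$ for all $b\in\oB$. Equality holds for some $b$, and every such $b$ lies in $\cB$. In particular, $\cB$ is not empty.
\end{lemma}

\noindent\textbf{Proof:} Put $R_t=F(t,b_t)+\beta_tY(t)+\gamma_t'Z(t)-f(t,Y(t),Z(t))\ge0$. It\^o's formula for $\Gamma^bY$ gives
\[
J(\xi,b)=Y_0^\xi+E\int_0^T\Gamma_t^bR_t\,dt.
\]
Here $\int\Gamma^b(Z+Y\gamma)'d\hW$ is a martingale, because $\sup_t\Gamma_t^b\in L^2$ and $Z+Y\gamma\in M^2$. So the inequality holds, with equality exactly when $R=0$ a.e. In that case $F(\cdot,b)=f(\cdot,Y,Z)-\beta Y-\gamma'Z\in M^2$.

Finally, $R=0$ if $b_t$ is a supergradient of $f(t,\cdot,\cdot)$ at $(Y(t),Z(t))$, and all supergradients lie in $B$. When a finite concave function and a point depend measurably on a parameter, a supergradient at that point can be chosen measurably \cite[Theorem 14.56 and Corollary 14.6]{RW}. We apply this with the progressive $\sigma$-field. $\quad\Box$

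\section{Dual method and the saddle point}

For $\zeta\ge0$ and $b\in\oB$, define the random function $\ell_{\zeta,b}$ and the dual functional $D$ by
\[
\ell_{\zeta,b}(w)=\Gamma_T^bu(w)-\zeta Lw,\qquad
D(\zeta,b)=c(b)+\zeta x+E\Big[\sup_{w>0}\ell_{\zeta,b}(w)\Big].
\]
The supremum is at least the integrable variable $\ell_{\zeta,b}(1)$, so $D$ takes values in $(-\infty,\infty]$.

Let $I=(u')^{-1}$ and $\tilde u(y)=\sup_{w>0}[u(w)-yw]$. For $\zeta>0$, the function $\ell_{\zeta,b}$ has the unique maximizer $I(\zeta L/\Gamma_T^b)$, and its maximum is $\Gamma_T^b\tilde u(\zeta L/\Gamma_T^b)$. Thus $D$ is the functional minimized in \cite[(3.17)]{JS}, and
\begin{equation}\label{weak}
J(\xi,b)+\zeta\big(x-E[L\xi]\big)\le D(\zeta,b),\qquad \xi\in U,\ \zeta>0,\ b\in\oB.
\end{equation}
When $c(b)<\infty$, equality holds in (\ref{weak}) if and only if $\xi=I(\zeta L/\Gamma_T^b)$ a.s.

The following is the hypothesis of \cite[Lemma 3.8]{JS}. Theorem 3.10 there inherits it, since that lemma supplies its multiplier.

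\begin{assumption}\label{fin}
$D(\zeta,b)<\infty$ for all $\zeta>0$ and $b\in\cB$.
\end{assumption}

\begin{lemma}\label{key}
Under Assumptions \ref{af}, \ref{au} and \ref{fin}, let $\mathcal{C}$ be $\cB$ or $\oB$. Suppose that $(\hat\zeta,\hat b)\in[0,\infty)\times\mathcal{C}$ satisfies $D(\hat\zeta,\hat b)\le D$ on $(0,\infty)\times\mathcal{C}$. Then $\hat\zeta>0$, and $\hat\xi=I(\hat\zeta L/\Gamma_T^{\hat b})$ satisfies
\begin{equation}\label{one}
D(\hat\zeta,\hat b)\le c(b)+\zeta x+E\big[\ell_{\zeta,b}(\hat\xi)\big],\qquad\forall\zeta>0,\ \forall b\in\cB.
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Fix $\zeta>0$ and $b\in\cB$. Write $\ell=\ell_{\zeta,b}$, $\hat\ell=\ell_{\hat\zeta,\hat b}$ and $\hat D=D(\hat\zeta,\hat b)$. Since $\hat D\le D(\zeta,b)<\infty$, both $\sup\ell$ and $\sup\hat\ell$ are integrable.

\textbf{Step 1: Mixing.} For $0<\eps<1$, put
\[
\zeta^\eps=(1-\eps)\hat\zeta+\eps\zeta,\qquad
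\Gamma^\eps=(1-\eps)\Gamma^{\hat b}+\eps\Gamma^b,\qquad
b^\eps=(1-\lambda)\hat b+\lambda b,
\]
where $\lambda=\eps\Gamma^b/\Gamma^\eps\in(0,1)$. Combining the equations (\ref{gamma}) for $\hat b$ and $b$ shows that $\Gamma^\eps=\Gamma^{b^\eps}$. By convexity,
\[
f(t,0,0)\le F(t,b_t^\eps)\le(1-\lambda_t)F(t,\hat b_t)+\lambda_tF(t,b_t).
\]
Hence $b^\eps\in\mathcal{C}$. Multiplying by $\Gamma^\eps$ and integrating gives $c(b^\eps)\le(1-\eps)c(\hat b)+\eps c(b)$.

\textbf{Step 2: Comparing.} The function $\ell_{\zeta^\eps,b^\eps}=(1-\eps)\hat\ell+\eps\ell$ is maximal at $\xi^\eps=I(\zeta^\eps L/\Gamma_T^\eps)$. Its maximum is therefore at most $(1-\eps)\sup\hat\ell+\eps\ell(\xi^\eps)$, and so
\[
\hat D\le D(\zeta^\eps,b^\eps)\le(1-\eps)\hat D+\eps\big(c(b)+\zeta x+E[\ell(\xi^\eps)]\big).
\]
That is, $\hat D\le c(b)+\zeta x+E[\ell(\xi^\eps)]$. Let $\eps\downarrow0$ along a sequence. Since $\ell(\xi^\eps)\le\sup\ell$, Fatou's lemma yields
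\[
-\infty<\hat D\le c(b)+\zeta x+E\big[\limsup\ell(\xi^\eps)\big].
\]
If $\hat\zeta$ were zero, then $\xi^\eps\to\infty$, and $u'(\infty)=0$ would give $\ell(\xi^\eps)\to-\infty$ a.s., a contradiction. So $\hat\zeta>0$ and $\xi^\eps\to\hat\xi$ a.s., which gives (\ref{one}). $\quad\Box$

\medskip
If a minimizer in $\cB$ is given, as it is in the statement of \cite[Theorem 3.10]{JS}, Lemma \ref{key} alone yields the saddle point. The next lemma supplies a minimizer.

\begin{lemma}\label{exist}
Under Assumptions \ref{af}, \ref{au} and \ref{fin}, $D$ attains its infimum over $(0,\infty)\times\oB$.
\end{lemma}

\noindent\textbf{Proof:} We take $h=\Gamma^bb$ as the variable. For an $\mathbb{R}\times\mathbb{R}^d$-valued $h=(a,v)\in M^2$, let
\[
G_t^h=1+\int_0^ta_sds+\int_0^tv_s'd\hW(s).
\]
The map $h\mapsto(G^h,G_T^h)\in M^2\times L^2$ is affine and continuous. Hence, with $|\cdot|_\infty$ the maximum norm,
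\[
\mathcal{K}=\{h\in M^2:\ |h_t|_\infty\le CG_t^h\ \ dP\otimes dt\text{-a.e.}\}
\]
is closed and convex. If $b\in\oB$, then $h=\Gamma^bb$ has $G^h=\Gamma^b$ and lies in $\mathcal{K}$. Conversely, each $h\in\mathcal{K}$ equals $G^hb$ a.e.\ for some $b\in\oB$; then $G^h$ solves (\ref{gamma}), so $G^h=\Gamma^b$. Thus $b\mapsto\Gamma^bb$ identifies $\oB$ with $\mathcal{K}$, up to null sets. In particular $\mathcal{K}$ is bounded.

On $[0,\infty)\times\mathcal{K}$ the dual functional reads
\[
D=\zeta x+E\int_0^T\sup_{(y,z)}\big[G_t^hf(t,y,z)-a_ty-v_t'z\big]dt
+E\sup_{w>0}\big[G_T^hu(w)-\zeta Lw\big].
\]
The two integrands are suprema of linear functions of $(G_t^h,h_t)$ and of $(G_T^h,\zeta)$. They are therefore convex and lower semicontinuous in these variables, and $D$ is convex. The choices $(y,z)=0$ and $w=x/2$ give the minorants
\[
G_t^hf(t,0,0)\qquad\text{and}\qquad G_T^hu(x/2)-\zeta Lx/2,
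\]
which depend continuously in $L^1$ on $(\zeta,h)$. Subtracting them and applying Fatou's lemma along a.e.\ convergent subsequences shows that $D$ is lower semicontinuous in norm. The same minorants give $D\ge\zeta x/2-\kappa$ for a constant $\kappa$.

The sublevel sets of $D$ are thus closed, convex and bounded in the Hilbert space $\mathbb{R}\times M^2$, hence weakly compact. So $D$ has a minimizer $(\hat\zeta,\hat b)$ over $[0,\infty)\times\oB$, and $\hat\zeta>0$ by Lemma \ref{key}. $\quad\Box$

\medskip
We can now state and prove the saddle point theorem.

\begin{theorem}\label{main}
Under Assumptions \ref{af}, \ref{au} and \ref{fin}, let $(\hat\zeta,\hat b)$ minimize $D$ either over $(0,\infty)\times\cB$ or over $(0,\infty)\times\oB$; a minimizer of the second kind always exists. Put $\hat\xi=I(\hat\zeta L/\Gamma_T^{\hat b})$. If $\hat\xi\in U$, then $\hat b\in\cB$, $E[L\hat\xi]=x$, and
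\begin{equation}\label{saddle}
J(\xi,\hat b)\le J(\hat\xi,\hat b)\le J(\hat\xi,b),\qquad\forall\xi\in\mathcal{A}(x),\ \forall b\in\cB.
\end{equation}
Consequently $\hat\xi$ solves (\ref{primal}), and $Y_0^{\hat\xi}=D(\hat\zeta,\hat b)$.
\end{theorem}

\noindent\textbf{Proof:} Existence is Lemma \ref{exist}. Let $\delta=x-E[L\hat\xi]$. By the equality case of (\ref{weak}), inequality (\ref{one}) says that
\[
J(\hat\xi,\hat b)+\hat\zeta\delta\le J(\hat\xi,b)+\zeta\delta,\qquad\forall\zeta>0,\ \forall b\in\cB.
\]
Take $\zeta=\hat\zeta$. This gives the right inequality in (\ref{saddle}), so $J(\hat\xi,\hat b)=Y_0^{\hat\xi}$ and $\hat b\in\cB$ by Lemma \ref{rep}. Now take $b=\hat b$. This gives $(\zeta-\hat\zeta)\delta\ge0$ for all $\zeta>0$, so $\delta=0$. Finally, for $\xi\in\mathcal{A}(x)$, Lemma \ref{rep} and (\ref{weak}) give
\[
Y_0^\xi\le J(\xi,\hat b)\le D(\hat\zeta,\hat b)=J(\hat\xi,\hat b)=Y_0^{\hat\xi}.\qquad\Box
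\]

\begin{remark}
In \cite[Theorem 3.10]{JS}, $\hat\zeta$ minimizes $\inf_{b\in\cB}D(\cdot,b)$ and $\hat b=(\hat\beta,\hat\gamma)$ minimizes $D(\hat\zeta,\cdot)$ over $\cB$. This is a minimizer of the first kind. The conclusions (3.10), (3.11) and (3.13) there are the budget constraint, the formula for $\hat\xi$ and the right inequality in (\ref{saddle}). So Theorem \ref{main} contains that theorem in full.
\end{remark}

\begin{remark}
The hypothesis $\hat\xi\in U$ does not depend on the choice of minimizer. Suppose it holds for one minimizer of either kind. Then, for all $\zeta>0$ and $b\in\oB$,
\[
D(\zeta,b)\ge J(\hat\xi,b)\ge Y_0^{\hat\xi}=D(\hat\zeta,\hat b).
\]
The two infima therefore agree, and the equality case of (\ref{weak}) shows that every minimizer defines the same $\hat\xi$. Hence, whenever the theorem of \cite{JS} applies, Lemma \ref{exist} produces a minimizer in $\cB$.
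\end{remark}

\section{Attainment in the original class}

When $\hat\xi\in U$ is not assumed, the dual infimum over $\cB$ may or may not be attained.

\begin{example}\upshape
(K-ignorance.) Let $f=-K|z|$ with $K\ge0$, as in \cite{CE}, and let Assumptions \ref{au} and \ref{fin} hold. Then $F$ takes only the values $0$ and $\infty$, so $c(b)<\infty$ forces $b\in\cB$. The minimizer of Lemma \ref{exist} thus lies in $\cB$. The same reasoning applies under Assumption \ref{af} whenever $F$ is bounded on its effective domain, a condition imposed in \cite{JS2}.
\end{example}

\begin{example}\label{counter}\upshape
(No minimizer in $\cB$.) Let $d=T=1$ and $\mu\equiv1$, so that $\hW=W$ and $-\ln L=W(1)+\frac12$. The function $\phi(r)=\exp\big(r+\frac13(r^+)^2\big)$ is convex and increasing. Moreover $E\phi(W(1)+k)<\infty$ for every real $k$, while $E[\phi(W(t))^2]=\infty$ for $t>3/4$.

Set $I(y)=\phi(-\ln y)/y$. Then $y^2I(y)$ is nonincreasing and equals one for $y\ge1$. So $u(w)=\int_0^wI^{-1}(r)dr$ is finite and positive, and satisfies Assumption \ref{au}. Also
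\[
0\le\tilde u(y)=\int_y^\infty I(s)ds\le\phi(-\ln y),\qquad u(I(y))=\tilde u(y)+\phi(-\ln y).
\]
Let $\xi^*=I(L)$. Both $L\xi^*$ and $u(\xi^*)$ are integrable. Put
\[
x=E[L\xi^*],\qquad N_t=E[u(\xi^*)|\mathcal{G}_t],\qquad f(t,y,z)=\min\{0,\tfrac12N_t-y\}.
\]
This generator satisfies Assumption \ref{af} with $C=1$. It is also continuous in $t$, as \cite{JS} requires. We have $F(t,b)=-\frac12\beta N_t$ if $\beta\in[-1,0]$ and $\gamma=0$, and $F=\infty$ otherwise.

Let $b\in\cB$. Then $\Gamma_t^b=\exp\int_0^t\beta_sds\in[e^{-1},1]$, and
\[
c(b)=\tfrac12E\int_0^1(-\beta_t\Gamma_t^b)N_t\,dt=\tfrac12E\big[(1-\Gamma_1^b)u(\xi^*)\big].
\]
Assumption \ref{fin} holds because of the integrable bound
\begin{equation}\label{dom}
0\le\Gamma_1^b\tilde u(\zeta L/\Gamma_1^b)\le\tilde u(\zeta L)\le\phi\big(W(1)+\tfrac12-\ln\zeta\big).
\end{equation}

Jensen's inequality gives $N_t\ge\phi(W(t))$, so $N\notin M^2$ and the constant control $(-1,0)$ is not in $\cB$. Every $b\in\cB$ therefore has $P(\Gamma_1^b>e^{-1})>0$. Choosing $w=\xi^*$ in the definition of $D$, we get, for all $\zeta>0$ and $b\in\cB$,
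\[
D(\zeta,b)\ge\tfrac12E\big[(1+\Gamma_1^b)u(\xi^*)\big]>\tfrac12(1+e^{-1})E[u(\xi^*)]=:m.
\]
On the other hand, the controls $b_t^n=(-1_{\{N_t\le n\}},0)$ lie in $\cB$, and $\Gamma_1^{b^n}\to e^{-1}$ a.s. By (\ref{dom}) and dominated convergence,
\[
D(e^{-1},b^n)\to\tfrac12(1-e^{-1})E[u(\xi^*)]+e^{-1}\big(x+E[\tilde u(L)]\big)=m.
\]
So the infimum over $\cB$ is attained neither for the fixed multiplier $\zeta=e^{-1}$ nor jointly in $(\zeta,b)$. Thus \cite[Lemma 3.7]{JS} needs an additional hypothesis. There is no conflict with Theorem \ref{main}, since $u(\xi^*)\notin L^2$.
\end{example}

\end{document}
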